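# Multi Type Mean Field Reinforcement Learning without Bias or Stage Game Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi type mean field reinforcement learning handles many agents by writing each $Q$ function as an average over small groups with one agent of each type. Its existing guarantee is asymptotic, leaves a bias, and requires every stage game to have a global optimum or a saddle point. We remove all three restrictions. We assume that the $Q$ function of one Nash equilibrium decomposes, and let the transitions depend arbitrarily on the joint action. A stationary $\varepsilon$-Nash equilibrium of the $N$ agent game can then be learned from $O(\log N)$ simulator samples when the agents face a common population. The cost is $\tilde O(N)$ for arbitrary known neighbourhoods and $\tilde O(N^2)$ when types and neighbourhoods are unknown. For a fixed number of types, all other parameters enter polynomially. If the stage game assumption holds at the equilibrium, a modified update converges to the exact Nash $Q$ function. Estimating that function takes $\Theta(\varepsilon^{-2}\log N)$ samples with known types and $\tilde\Theta(\varepsilon^{-2}N^2)$ with unknown types.

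## 1 Introduction

The number of joint actions in a stochastic game grows exponentially with the number of agents. Mean field reinforcement learning [2] avoids this growth by summarizing the neighbours of an agent by their mean action. Ganapathi Subramanian, Poupart, Taylor and Hegde [1] extended the idea to several types of agents, which may be known or unknown.

The main result of [1], its Theorem 3.4, places the limit of their update within a bounded distance of the Nash $Q$ function. The bound depends on a smoothness constant and on the spread of the actions within each type, so more data does not reduce it. The theorem gives no rate. It also needs the assumption of Hu and Wellman [3] that every stage game met during learning has a global optimum or a saddle point.

In this paper we show that the decomposition behind that theorem is enough by itself, even if it holds at only one equilibrium.

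- **Without the stage game assumption**, an elimination algorithm learns an $\varepsilon$-Nash equilibrium for every $\varepsilon>0$ and every $N$. Its sample complexity is logarithmic in $N$ for a common population, and nearly quadratic at worst. This is our main result, Theorem 3.4.
- **With that assumption at the equilibrium only**, a simple change to the update of [1] converges to the exact Nash $Q$ function (Theorem 3.2). Theorems 3.3, 3.5 and 5.1 determine the cost of estimating it in terms of $N$ and $\varepsilon$, up to logarithms when types are unknown.

No smoothness is assumed. The elimination algorithm is efficient in samples but not in computation.

## 2 Background

**Stochastic Games**: There are $N\ge2$ agents, $S$ common states, and $D\ge2$ actions per agent. A joint action $a$ in state $s$ gives agent $j$ a reward in $[0,1]$ with mean $r^j(s,a)$. The next state has law $P(s,a)$. The discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. One *sample* is the reward vector and next state at a pair $(s,a)$ chosen by the learner.

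Put $\mathcal T^jV=r^j+\gamma PV$. Functions of $a$ are extended to distributions by taking expectations. For a product distribution $\mu$, let $\mu[k,c]$ be $\mu$ with the action of agent $k$ fixed to $c$.

A stationary product policy is an *$\varepsilon$-Nash equilibrium* if no agent gains more than $\varepsilon$, from any initial state, by deviating alone. An exact equilibrium $\pi_*$ has values $V_*^j$ and Nash $Q$ functions $Q_*^j=\mathcal T^jV_*^j$. These lie in $[0,H]$ and satisfy

$$Q_*^j(s,\pi_*(s)[j,c])\le V_*^j(s)=Q_*^j(s,\pi_*(s)).\tag{1}$$

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

**Mean Field Reinforcement Learning**: Later analyses of mean field $Q$-learning in the style of [1, 2] keep the stage game assumption [4, 5]. Finite sample results exist for related models in which agents have local states. Huang, He and Krause [11] learn equilibria of the multi type infinite population limit, given a model class containing the true dynamics. Yardim and He [12] assume monotonicity and incur a bias from finite $N$ and from asymmetry. Anand and Karmarkar [13] obtain polylogarithmic dependence on $N$ in cooperative games with homogeneous local agents. In one shot games where each agent has little influence, logarithmically many queries give a constant approximation [14].

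**Learning Nash Equilibria**: For general games the known sample bounds scale with $D^N$ [6], and exponential dependence on $N$ is unavoidable [7]. Results with function approximation assume linear rewards and transitions [8], or either a realizable model or realizability and Bellman completeness for every pure policy [9]. Requiring a pairwise decomposition for every continuation value forces additive structure on the transitions [10]. Our assumption places no restriction on the transitions (Appendix A), so these results do not give our bounds.

**Borrowed Techniques**: The backup in Section 3.2 is Littman's friend-or-foe rule [15], applied at anchor actions in the sense of Yang and Wang [16]. Eliminating hypotheses by their Bellman residuals comes from Jiang et al. [17]. The closest single agent result is the linear $Q^*/V^*$ analysis of Du et al. [18]. The principle that few agents can be pivotal appears in Al-Najjar and Smorodinsky [19]. Our main new step uses it to bound the number of eliminations for all agents together.

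## 3 Mean Field MARL and Types

The agents are divided into $M$ types. A *block* is a tuple $B=(k_1,\dots,k_M)$ in which agent $k_m$ has type $m$. Its actions are denoted by $a^B\in[D]^M$.

**Assumption 1**: There is a stationary Nash equilibrium $\pi_*$ such that, for all $j,s,a$,

$$Q_*^j(s,a)=\sum_B w_s^j(B)\,f_*^j(s,a^j,a^B),\tag{2}$$

where $w_s^j$ is a probability distribution on blocks that do not contain $j$.

We call $w_s^j$ the *weights* and $f_*^j$ the *table*. Tables of different agents need not be related. Equation (5) of [1] is the case of uniform weights on disjoint blocks.

We measure how much the neighbourhoods differ by

$$\kappa=\max_s\min_w\sum_j \mathrm{TV}(w_s^j,w)^2\le N,$$

where $w$ ranges over distributions on all blocks and TV is total variation distance.

The agents face a *common population* if, at each state, every $w_s^j$ is one distribution $w$ conditioned on $j\notin B$. For example, the population may be partitioned into blocks, with each agent facing all blocks but its own. Then $\mathrm{TV}(w_s^j,w)=w(j\in B)$. These numbers sum to $M$, so $\kappa\le M$.

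**Remark.** The padded blocks of [1], which hold one leftover agent and placeholders, also fit (2). Declare the leftover agents of each type to be a new type. The $Q$ function is then a sum of averages over disjoint sets of agents. A monotone coupling turns it into one average with at most $N$ atoms. This gives at most $2M$ types, labelled separately for each $j$ and $s$. Only our bounds that are logarithmic in $N$ need a common labelling. Without one, read $\kappa=N$.

### 3.1 Mean Field Approximation

Let $\phi_w(a)$ be the law of $a^B$ when $B\sim w$. We call it the *joint mean field*. For $w=w_s^j$, its marginals are the mean actions $\bar a_1^j,\dots,\bar a_M^j$ of [1].

**Theorem 3.1.** *Under Assumption 1,*

$$Q_*^j(s,a)=\langle\phi_{w_s^j}(a),f_*^j(s,a^j,\cdot)\rangle.\tag{3}$$

*If $a^j=c$ and all neighbours of type $m$ play $b_m$ for each $m$, then $Q_*^j(s,a)=f_*^j(s,c,b)$. In particular, $f_*^j$ takes values in $[0,H]$.*

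*In contrast, there are games satisfying Assumption 1, with $M=2$ and arbitrarily large $N$, in which every function of $(s,a^1,\bar a_1^1,\bar a_2^1)$ has uniform error at least $1/2$ for $Q_*^1$.*

*Proof.* The first statements follow directly from (2). For the last, take one state and give agent 1 an even number of disjoint blocks. Its reward is the fraction of blocks whose members agree. All other rewards are zero.

Let half of the blocks play $(1,1)$ and half $(2,2)$. Compare this with half playing $(1,2)$ and half $(2,1)$. The mean actions coincide, but the values of $Q_*^1$ differ by 1. ∎

Some bias is therefore unavoidable for any table indexed by mean actions alone. However, the entries at *pure* mean actions are exact, and (3) recovers everything else from them.

### 3.2 Mean Field Update

We first keep the stage game assumption of [1], imposing it only on $Q_*$.

**Assumption 2**: At each state $s$, one of the following holds for all $j$ and $a$, and the learner knows which:

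1. (Global optimum) $Q_*^j(s,a)\le V_*^j(s)$.
2. (Saddle point) $Q_*^j(s,\pi_*^j(s),a^{-j})\ge V_*^j(s)$.

For a function $q$ belonging to agent $j$, define respectively

$$\operatorname{val}q(s)=\max_a q(s,a),\qquad \operatorname{val}q(s)=\max_{x}\min_{a^{-j}}q(s,x,a^{-j}),$$

where $x$ ranges over the mixed actions of $j$. Both maps are nonexpansive in the maximum norm.

We have $\operatorname{val}Q_*^j=V_*^j$. This is immediate at a global optimum. At a saddle point, $x=\pi_*^j(s)$ guarantees $V_*^j(s)$, and by (1) no $x$ earns more against $\pi_*^{-j}(s)$.

Suppose $q$ has the form (2) with table $f$. Then $q(s,\cdot,a^{-j})$ is an average of the vectors $f(s,\cdot,b)$, and each of these is attained. Hence $\operatorname{val}q$ is given by the same formulas with $f$ and $b$ in place of $q$ and $a^{-j}$. We write it as $\operatorname{val}f$.

Whenever agent $j$ plays $c$ in state $s$ and its mean actions are the pure actions $b$, it updates

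$$f_{t+1}^j(s,c,b)=(1-\alpha_t)f_t^j(s,c,b)+\alpha_t\,[\,r^j+\gamma\operatorname{val}f_t^j(s')\,].\tag{4}$$

Its estimate $Q_t^j$ is obtained from $f_t^j$ through (3).

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, with known types and weights. Suppose that the rates $\alpha_t\in[0,1]$ used at each entry satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ almost surely. Then $\max_j\|Q_t^j-Q_*^j\|_\infty\to0$ almost surely.*

*Proof.* We use [22, Lemma 1]. It states that a process $\Delta_{t+1}(x)=(1-\alpha_t(x))\Delta_t(x)+\alpha_t(x)F_t(x)$ on a finite set, with adapted rates as above, tends to zero almost surely if

$$\|\mathbb E[F_t\mid\mathcal F_t]\|_\infty\le\gamma\|\Delta_t\|_\infty,\qquad \operatorname{Var}[F_t(x)\mid\mathcal F_t]\le C(1+\|\Delta_t\|_\infty)^2.$$

Take $\Delta_t=f_t^j-f_*^j$. Let $F_t(x)=r^j+\gamma\operatorname{val}f_t^j(s')-f_*^j(x)$ at the updated entry, and zero elsewhere. At that entry, Theorem 3.1 gives $f_*^j(x)=\mathcal T^jV_*^j(s,a)$. The conditional mean of $F_t(x)$ is thus $\gamma P(s,a)(\operatorname{val}f_t^j-\operatorname{val}f_*^j)$, which gives the first condition. The second follows from $|F_t|\le H+\|\Delta_t\|_\infty$. Finally, $\|Q_t^j-Q_*^j\|_\infty\le\|\Delta_t\|_\infty$ by (3). ∎

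Visiting the pure mean actions separately for each agent costs a factor of $N$. We avoid it by letting a small fraction of the agents deviate together.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, with known types and weights. With probability at least $1-\delta$, all $Q_*^j$ can be estimated to uniform error $\varepsilon$ from $MSD^{M+1}n$ samples, where*

$$n=\lceil45H^5\varepsilon^{-2}\log(3NSD^{M+1}/\delta)\rceil.$$

*Proof.* Put $\lambda=1/(5H)$. For each $(s,c,b,m)$, draw $n$ samples at $s$ as follows. Flag each agent of type $m$ independently with probability $\lambda$. Flagged agents play $c$, and all others play the entry of $b$ for their type.

Fix an agent $j$ of type $m$. Let $y_V(s,c,b)$ be the average of $r^j+\gamma V(s')$ over the samples in which $j$ is flagged. Let $b'$ be $b$ with its $m$th entry replaced by $c$. Each block of $j$ contains exactly one agent of type $m$, and that agent is not $j$. So $y_{V_*^j}(s,c,b)$ has mean

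$$(1-\lambda)f_*^j(s,c,b)+\lambda f_*^j(s,c,b').$$

At $b'$ this mean is $f_*^j(s,c,b')$. Define

$$(\Gamma f)(s,c,b)=\frac{y_{\operatorname{val}f}(s,c,b)-\lambda\,y_{\operatorname{val}f}(s,c,b')}{1-\lambda}.$$

Since $(1+\lambda)/(1-\lambda)\le1+1/(2H)$, the map $\Gamma$ is a contraction with modulus at most $\gamma(1+1/(2H))\le1-1/(2H)$. If every $y_{V_*^j}$ is within $\varepsilon/(3H)$ of its mean, the fixed point $\hat f$ of $\Gamma$ satisfies

$$\|\hat f-f_*^j\|_\infty\le2H\|\Gamma f_*^j-f_*^j\|_\infty\le\varepsilon.$$

By Chernoff's bound, $j$ is flagged at least $n\lambda/2$ times except with probability $e^{-n\lambda/8}$. With Hoeffding's inequality, each average fails with probability at most $3e^{-n\varepsilon^2/(45H^5)}$. A union bound over the $NSD^{M+1}$ averages and (3) finish the proof. ∎

### 3.3 Mean Field Elimination

We now drop Assumption 2, so no contraction is available. The learner instead proposes an equilibrium consistent with its data and tests it. We treat three scenarios.

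- **(a) Known types.** The types and weights are known.
- **(b) Known types with shared strategies.** The types are known and the weights are not. Agents of one type use the same policy in $\pi_*$. Here we set $\kappa=0$.
- **(c) Unknown types.** The number $M$ is known, but the types and weights are not. Each $w_s^j$ has at most $N$ atoms, as is the case in [1].

**Parameters.** Put $\eta=\varepsilon/(8H)$ and $\rho=\eta/((M+1)H)$. In (a) and (b), put

$$p=S+D^M,\qquad \beta=16H^2(M+\kappa+D\rho^{-1}\log S).$$

In (c), put $p=S$ and $\beta=0$. Let $\ell(T)=2p\log(1+4pH^2T/\eta^2)$. Let $R_0\le R_1$ be the least positive integers with

$$R_0>2\ell(R_0),\qquad R_1>2\ell(R_1)(1+\beta/\eta^2).$$

The accuracy of our estimates will be $\xi=\eta/(12\sqrt{\ell(R_1)})\le\eta/12$.

**Admissible pairs.** An *admissible pair* $(q,V)$ for agent $j$ is a guess for $(Q_*^j,V_*^j)$ with $V\in[0,H]^S$. In (a), $q$ must have the form (2) with the known weights and a table in $[0,H]$. In (b), any weights may be used.

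Scenario (c) needs an initial batch of data. For a family $\mathcal B$ of sets of at most $M+1$ agents, let $\mathcal L_{\mathcal B}$ be the space of sums $\sum_{B\in\mathcal B}h_B(a^B)$. Let $\Pi_{\mathcal B}$ be the orthogonal projection onto it under the uniform distribution, and $\mathcal K_{\mathcal B}$ its kernel. Put

$$K=(R_0+1)N,\qquad Z=NSD^N2^SN^{(M+1)K},\qquad n_0=\lceil4KD^{M+1}H^2\xi^{-2}\log(4Z/\delta)\rceil.$$

At each state, sample $n_0$ uniform joint actions $a_l$, and set

$$Y_{\mathcal B}^jV(s,a)=\frac1{n_0}\sum_l\mathcal K_{\mathcal B}(a,a_l)\,[r_l^j+\gamma V(s_l')].$$

In (c), a pair is admissible if the following hold at every $s$:

- $q(s,\cdot)$ takes values in $[0,H]$ and lies in some $\mathcal L_{\mathcal B}$ with $|\mathcal B|\le N$.
- $\|q(s,\cdot)-Y_{\mathcal B}^jV(s,\cdot)\|_\infty\le\xi$ whenever $|\mathcal B|\le K$ and $q(s,\cdot)\in\mathcal L_{\mathcal B}$.

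**Candidates.** A product distribution is *allowed* if every agent plays every action with probability at least $\rho/D$. In (b), agents of one type must also have equal marginals. A *candidate* consists of admissible pairs $(q^j,V^j)$ and allowed distributions $\pi(s)$ such that, for all $j,s,c$,

$$q^j(s,\pi(s)[j,c])\le V^j(s)+\eta,\qquad q^j(s,\pi(s))\ge V^j(s)-\eta.\tag{5}$$

**Rounds.** In round $t$, the learner picks any candidate $(q_t,V_t,\pi_t)$ that agrees with the estimates $y_i$ from earlier rounds:

$$|y_i^jV_t^j(s,k,c)-q_t^j(s,\pi_i(s)[k,c])|\le\xi\quad\text{for all } i<t \text{ and all } j,k,s,c.\tag{6}$$

At each state $s$, it then draws

$$n_t=\lceil DH^2\rho^{-1}\xi^{-2}\log(12t^2N^2DS2^S/\delta)\rceil$$

samples with $a\sim\pi_t(s)$. The estimate $y_t^jV(s,k,c)$ is the average of $r^j+\gamma V(s')$ over those with $a^k=c$. The learner returns $\pi_t$ if

$$|y_t^jV_t^j(s,j,c)-q_t^j(s,\pi_t(s)[j,c])|\le2\eta\quad\text{for all } j,s,c.\tag{7}$$

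Otherwise we call one violating triple $(j,s,c)$ the *witness* of the round.

Four lemmas precede the main theorem. Lemmas 1 and 2 are proved in Appendix B.

**Lemma 1.** *With probability at least $1-\delta$, for all rounds $t$, all $j,k,s,c$ and all $V\in[0,H]^S$,*

$$|y_t^jV(s,k,c)-\mathcal T^jV(s,\pi_t(s)[k,c])|\le\xi.$$

*In (c), on the same event, $\|Y_{\mathcal B}^jV-\Pi_{\mathcal B}\mathcal T^jV\|_\infty\le\xi$ whenever $|\mathcal B|\le K$.*

We work on this event from now on.

**Lemma 2.** *Let $A$ be a $T\times T$ matrix of rank at most $p$, with $|A_{it}|\le2H$ and $|A_{tt}|\ge\eta$ for all $i,t$. Put $U=\sum_{i<t}A_{it}^2$. If $T=R_0$, then $U>72\xi^2T^2$. If $T=R_1$, then $U>72\xi^2T^2+\beta T$.*

The next lemma limits how often the guesses for one agent can fail.

**Lemma 3.** *Fix $j$ and $s$. For $t\le R_0$, let $(q_t,V_t)$ be admissible for $j$, let $e_t=(\mathcal T^jV_t-q_t)(s,\cdot)$, and let $\nu_t$ be a distribution on joint actions. In (a) and (b), require $\nu_t=\mu_t[j,c]$ with $\mu_t$ allowed and $c$ fixed. Then it is impossible that*

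$$|e_t(\nu_t)|\ge2\eta-\xi\ \text{ for all } t,\qquad |e_t(\nu_i)|\le2\xi\ \text{ for all } i<t.$$

*Proof.* Suppose both hold, and suppress $s$. Put $v_t=V_t-V_*^j$, so that $\mathcal T^jV_t=Q_*^j+\gamma Pv_t$. Note that $|e_t|\le H$.

In (a) and (b), let $f_t$ be the table of $q_t$ and put $h_t=f_t(c,\cdot)-f_*^j(c,\cdot)$. Then

$$A_{it}:=e_t(\nu_i)=\gamma P(\nu_i)v_t-\langle\phi_{w^j}(\mu_i),h_t\rangle.$$

This is valid in (b) because $\phi_w(\mu_i)$ is then the product of the type marginals for every $w$. So $A$ has rank at most $S+D^M$.

In (c), let $\mathcal B$ be the union of families of size at most $N$ representing $Q_*^j,q_1,\dots,q_{R_0}$. Then $|\mathcal B|\le K$. Admissibility and Lemma 1 give $\|q_t-\Pi_{\mathcal B}\mathcal T^jV_t\|_\infty\le2\xi$. Since $\Pi_{\mathcal B}Q_*^j=Q_*^j$, the number $e_t(\nu_i)$ is within $2\xi$ of

$$A_{it}:=\gamma\,[(I-\Pi_{\mathcal B})Pv_t](\nu_i).$$

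Column $t$ is a fixed linear function of $v_t$, so $A$ has rank at most $S$.

In every case $|A_{it}|\le2H$ and $|A_{tt}|\ge2\eta-3\xi\ge\eta$. Also $|A_{it}|\le4\xi$ for $i<t$. Hence $U\le8\xi^2R_0^2$, contradicting Lemma 2. ∎

**Lemma 4.** *For every allowed $\mu$ and all $s,c$,*

$$\sum_k\|P(s,\mu[k,c])-P(s,\mu)\|_1^2\le2D\rho^{-1}\log S.$$

*Proof.* Draw $a\sim\mu$ and $s'\sim P(s,a)$. The actions are independent, so the mutual informations satisfy $\sum_kI(a^k;s')\le I(a;s')\le\log S$. Moreover,

$$I(a^k;s')\ge(\rho/D)\,\mathrm{KL}\big(P(s,\mu[k,c])\,\|\,P(s,\mu)\big).$$

Pinsker's inequality gives the claim. ∎

**Theorem 3.4 (Main theorem).** *Under Assumption 1, with probability at least $1-\delta$, the learner returns a stationary $\varepsilon$-Nash equilibrium within the following number of samples.*

*In scenarios (a) and (b), the number is*

$$\tilde O\!\left(\frac{MD^2S^3(S+D^M)^3H^{10}}{\varepsilon^5}\Big(\kappa+\frac{MDH^2}{\varepsilon}\Big)\right)\cdot\log\frac N\delta,$$

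*where $\tilde O$ hides logarithms of $S,D^M,H,1/\varepsilon$ and $1+\kappa$ only. As a function of $N$, this is $O(\log N)$ for a common population and in (b), and is always $\tilde O(N)$.*

*In scenario (c), hiding also logarithms of $N/\delta$, the number is*

$$\tilde O\!\left(N^2MD^{M+1}S^4H^4\varepsilon^{-2}+NMD^2S^5H^6\varepsilon^{-3}\right).$$

*If the learner is run with $\varepsilon=1/n$ and $\delta=1/(2n^2)$ for $n=1,2,\dots$, the $Q$ functions of the returned policies converge almost surely to the set of exact Nash $Q$ functions.*

*Proof.* **A candidate always exists.** We have $\mathcal T^jV_*^j=Q_*^j$. By Lemma 1, the pairs $(Q_*^j,V_*^j)$ are therefore admissible and satisfy (6) in every round. Let each agent follow $\pi_*$ with probability $1-\rho$ and play uniformly otherwise. This policy is allowed. Each term of (2) involves $M+1$ agents, so the expectations in (1) move by at most $(M+1)\rho H=\eta$. Thus (5) holds.

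**The output is correct.** Suppose (7) holds, and drop the index $t$. By Lemma 1, the residual $\mathcal T^jV^j-q^j$ has absolute value at most $3\eta$ at every $(s,\pi(s)[j,c])$. Averaging over $c$ gives the same bound at $(s,\pi(s))$. By (5),

$$\mathcal T^jV^j(s,\pi(s)[j,c])\le V^j(s)+4\eta,\qquad \mathcal T^jV^j(s,\pi(s))\ge V^j(s)-4\eta.$$

Iterating the first inequality shows that any deviation earns at most $V^j+4H\eta$. Iterating the second shows that $\pi$ earns at least $V^j-4H\eta$. The gain is at most $8H\eta=\varepsilon$.

**Each triple is a witness fewer than $R_0$ times.** Consider the rounds with witness $(j,s,c)$, and put $\nu_t=\pi_t(s)[j,c]$. The failure of (7) and Lemma 1 give $|e_t(\nu_t)|\ge2\eta-\xi$. Condition (6) and Lemma 1 give $|e_t(\nu_i)|\le2\xi$ for $i<t$. Lemma 3 now applies. In particular, there are at most $NSDR_0$ rounds.

**In (a) and (b), few agents are ever witnesses.** Fix $(s,c)$ and suppress $s$. In (a), let $w$ attain the minimum in the definition of $\kappa$ at this state. Call $j$ *atypical* if $\mathrm{TV}(w^j,w)>\eta/(4H)$. At most $16H^2\kappa/\eta^2<R_1$ agents are atypical. In (b), take any $w$ and call no agent atypical.

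Suppose that $T=R_1$ rounds have witnesses $(j_t,s,c)$ whose agents are distinct and not atypical. Number these rounds $1,\dots,T$ in order of time. Put

$$\mu_t=\pi_t(s),\qquad v_t=V_t^{j_t}-V_*^{j_t},\qquad g_t=q_t^{j_t}-Q_*^{j_t},\qquad h_t=(f_t^{j_t}-f_*^{j_t})(c,\cdot),$$

where $f_t^{j_t}$ is the table of $q_t^{j_t}$. The residual of agent $j_t$ in round $t$ is $e_t=\gamma Pv_t-g_t$. Define

$$A_{it}=\gamma P(\mu_i[j_i,c])\,v_t-\langle\phi_w(\mu_i),h_t\rangle.$$

This matrix has rank at most $p$, and its entries are bounded by $2H$. We compare it with the residuals through three error terms:

$$\begin{aligned}
E_{it}&=g_t(\mu_i[j_i,c])-g_t(\mu_i),\\
F_{it}&=\gamma\,\big(P(\mu_i[j_t,c])-P(\mu_i)\big)v_t,\\
G_{it}&=g_t(\mu_i[j_t,c])-\langle\phi_w(\mu_i),h_t\rangle.
\end{aligned}$$

Expanding the definitions gives $A_{tt}=e_t(\mu_t[j_t,c])+G_{tt}$ and

$$A_{it}=e_t(\mu_i[j_i,c])+e_t(\mu_i[j_t,c])-e_t(\mu_i)+E_{it}-F_{it}+G_{it}.\tag{8}$$

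For $i<t$, each of the three residuals in (8) has absolute value at most $2\xi$. For the first two, use Lemma 1 and (6) with $k=j_i$ and $k=j_t$. For the third, average over the action of any one agent.

Each error term has a small sum along rows or along columns, because the agents $j_t$ are distinct.

- Consider a function of the form (2) for agent $j_t$, with weights $w'$ and a table in $[0,H]$. Changing the action of another agent $k$ changes it by at most $Hw'(k\in B)$. These bounds sum to $HM$ over $k$. Since $g_t$ is a difference of two such functions, $\sum_{i<t}|E_{it}|\le2HM$ and $|E_{it}|\le2H$. Hence $\sum_{i<t}E_{it}^2\le4H^2M$ for each $t$.
- Lemma 4 and $\|v_t\|_\infty\le H$ give $\sum_tF_{it}^2\le2H^2D\rho^{-1}\log S$ for each $i$.
- The blocks of $j_t$ exclude $j_t$, so $g_t(\mu_i[j_t,c])=\langle\phi_{w^{j_t}}(\mu_i),h_t\rangle$. In (b), this gives $G_{it}=0$. In (a), it gives $|G_{it}|\le2H\,\mathrm{TV}(w^{j_t},w)$. In both cases $|G_{tt}|\le\eta/2$ and $\sum_tG_{it}^2\le4H^2\kappa$ for each $i$.

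It follows that $|A_{tt}|\ge2\eta-\xi-\eta/2\ge\eta$. For $i<t$, (8) gives $A_{it}^2\le4(36\xi^2+E_{it}^2+F_{it}^2+G_{it}^2)$. Summing,

$$\sum_{i<t}A_{it}^2\le72\xi^2T^2+\beta T.$$

This contradicts Lemma 2. Counting the atypical agents too, fewer than $2R_1$ agents occur in witnesses with the given $(s,c)$. So there are at most $2SDR_0R_1$ rounds.

**Counting samples.** We have $R_0=\tilde O(p)$ and $\xi^{-2}=\tilde O(pH^2\varepsilon^{-2})$. A round therefore costs

$$Sn_t=\tilde O(MDS^2pH^6\varepsilon^{-3})\log(N/\delta).$$

In (a) and (b), multiply by $2SDR_0R_1$, where $R_1=\tilde O\big(pH^4\varepsilon^{-2}(\kappa+MDH^2/\varepsilon)\big)$. In (c), multiply by $NSDR_0$ and add $Sn_0$, using $K=\tilde O(SN)$ and $\log Z=\tilde O(MSN)$. This gives the stated bounds.

**Convergence.** By the Borel–Cantelli lemma, almost surely the $n$th output is a $1/n$-Nash equilibrium for all large $n$. The stationary policies form a compact set. On it, the $Q$ functions and the largest gain from deviating are continuous. So every limit point of the outputs is an exact equilibrium, and the last claim follows. ∎

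With Assumption 2, Lemma 3 also recovers the whole of $Q_*$ when the types are unknown.

**Theorem 3.5.** *Let Assumptions 1 and 2 hold in scenario (c). With probability at least $1-\delta$, all $Q_*^j$ can be estimated to uniform error $\varepsilon$ from $\tilde O(N^2MD^{M+1}S^4H^4\varepsilon^{-2})$ samples.*

*Proof.* Draw the initial batch, which is accurate except with probability $\delta/2$ (Appendix B). Treat each agent $j$ in turn. Call an admissible pair $(q,V)$ *live* if $V=\operatorname{val}q$ and, at every point $(s,a)$ tested so far for $j$, the estimate of $\mathcal T^jV(s,a)$ is within $\xi$ of $q(s,a)$.

While two live pairs have $\Delta=\|q-q'\|_\infty>\varepsilon$, test a point $(s,a)$ that attains $\Delta$. A test takes $\tilde O(SH^2\xi^{-2})$ samples. By Hoeffding's inequality at the vertices of $[0,H]^S$, it estimates $\mathcal T^jV(s,a)$ within $\xi$ for all $V$, except with probability $\delta/(2NSR_0)$. When the estimates are accurate, the true pair stays live.

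Since $\|V-V'\|_\infty\le\Delta$, the residuals of the two pairs at the tested point differ by at least $(1-\gamma)\Delta>8\eta$. One pair therefore has absolute residual above $4\eta$ there, and at most $2\xi$ at all earlier test points. By Lemma 3, each $(j,s)$ is tested fewer than $R_0$ times. When testing ends, every live $q$ is within $\varepsilon$ of $Q_*^j$. The initial batch dominates the cost. ∎

## 4 Implementation

Algorithm 1 collects the steps of Section 3.3. Known and unknown types differ in the initial batch, the parameters and the definition of admissibility.

**Algorithm 1: Multi type mean field elimination**

1. If the types are unknown, sample $n_0$ uniform joint actions at each state.
2. For $t=1,2,\dots$:
   1. Choose a candidate satisfying (6).
   2. Draw $n_t$ samples from its policy at each state.
   3. If (7) holds, return that policy.

If no candidate exists, or the sample bound of Theorem 3.4 is exceeded, the algorithm returns an arbitrary policy. This has probability at most $\delta$.

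Choosing a candidate is a finite problem in polynomial inequalities and uses no samples. It cannot be expected to take polynomial time. Every bimatrix game satisfies Assumption 1 with $S=M=1$, and approximating its equilibria to inverse polynomial accuracy is PPAD-hard [23].

The methods of Section 3.2 are computationally efficient. Each agent stores $SD^{M+1}$ table entries, and each backup is a maximum or a linear program over them.

## 5 Lower Bounds

The logarithmic dependence on $N$ in Theorem 3.3, and in Theorem 3.4 for a common population, is optimal. The quadratic dependence in Theorem 3.5 is optimal up to logarithms.

**Theorem 5.1.** *Let $N\ge5$ and $\varepsilon\le1/32$. Consider learners that use at most $n$ samples and succeed with probability at least $3/4$ on games with $S=1$ and $D=2$ satisfying Assumptions 1 and 2.*

1. *For a known common population with $M=1$, finding an $\varepsilon$-Nash equilibrium requires $n=\Omega(\varepsilon^{-2}\log N)$. So does estimating $Q_*$ to uniform error $\varepsilon$.*
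2. *For unknown types with $M=2$, estimating $Q_*$ to uniform error $\varepsilon$ requires $n=\Omega(\varepsilon^{-2}N^2)$.*

*Proof.* We use the inequalities of Fano and Assouad [24]. Bernoulli laws with means $x,y\in[1/4,3/4]$ have divergence at most $\frac{16}3(x-y)^2$.

For the first claim, let the actions be $\pm1$. Choose an agent $J$ uniformly. Set $\sigma_J=-1$ and $\sigma_j=1$ for $j\ne J$. Rewards are independent Bernoulli variables with means $\frac12+2\varepsilon\sigma_ja^j$. Playing $\sigma$ is a global optimum, and (2) holds with any weights.

An $\varepsilon$-Nash equilibrium has $\pi^j(\sigma_j)\ge3/4$ for all $j$, so it identifies $J$. An $\varepsilon$-accurate $Q_*$ does too. By the chain rule, the transcripts under two values of $J$ have divergence at most $171n\varepsilon^2$. Fano's inequality gives $\frac34\log N\le171n\varepsilon^2+\log2$.

For the second claim, take agents $0,1,\dots,2X$ with $X=\lfloor(N-1)/2\rfloor$, adding an irrelevant agent if $N$ is even. The actions are 0 and 1. The blocks of agent 0 are the pairs $\{2i-1,2i\}$, and $\sigma_i=\pm1$ records which member has type 1. Agent 0 receives a Bernoulli reward with mean

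$$\frac12+\frac{8\varepsilon}X\sum_{i=1}^X\sigma_i(a^{2i-1}-a^{2i}).$$

All other rewards are zero. A maximizer of this mean is a global optimum. The Nash $Q$ function $Q_\sigma$ of agent 0 is this mean plus a constant independent of $\sigma$, and it has the form (2).

We have $\|Q_\sigma-Q_{\sigma'}\|_\infty=16\varepsilon\,d(\sigma,\sigma')/X$, where $d$ is Hamming distance. Rounding a successful estimate to the nearest $Q_{\hat\sigma}$ gives $d(\hat\sigma,\sigma)\le X/8$. Hence $\mathbb E\,d(\hat\sigma,\sigma)\le3X/8$ for every $\sigma$.

Assouad's lemma gives $\max_\sigma\mathbb E\,d(\hat\sigma,\sigma)\ge\frac X2(1-\tau)$. Here $\tau$ is the largest total variation distance between transcripts for vectors $\sigma$ differing in one coordinate. So $\tau\ge1/4$, and Pinsker's inequality gives $\frac18\le\frac{16}3n(16\varepsilon/X)^2$. ∎

## 6 Conclusion

A multi type decomposition of one Nash $Q$ function suffices to learn an equilibrium to any accuracy, with no condition on the stage games or the transitions. For a common population, the number of samples is logarithmic in the number of agents. Under the stage game assumption, the Nash $Q$ function itself can be learned exactly, and not knowing the types raises the cost from logarithmic to quadratic in $N$.

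Our guarantees are for the algorithms given here, and we make no claim about the Boltzmann rule of [1]. The sample bounds use a simulator and are polynomial in the number of common states. We have not optimized the exponents in Theorem 3.4. We also do not know whether its dependence on $\kappa$ in (a), or on $N^2$ in (c), is necessary when only an equilibrium policy is wanted.

## Appendix A: Illustrative Example

We show that Assumption 1 is compatible with every transition kernel $P$. The construction resembles potential based reward shaping [25].

Choose any functions $u^j$ of the form (2) with tables in $[0,1/3]$. At each state, let $\pi_*(s)$ be any Nash equilibrium of the one shot game $u(s,\cdot)$, with payoffs $W^j(s)$. Define

$$r^j=\tfrac13+u^j-\gamma PW^j\in[0,1].$$

Then $\mathcal T^j(W^j+H/3)=u^j+H/3$. So $\pi_*$ is a stationary equilibrium with $Q_*^j=u^j+H/3$, and Assumption 1 holds.

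This family has $SD^N$ freely chosen transition vectors. In general, its rewards and the $Q$ functions of its other policies do not decompose. Its stage games need have neither a global optimum nor a saddle point. For a common population, Theorem 3.4 still finds an approximate equilibrium from $O(\log N)$ samples.

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Each estimation error is affine in $V$. It therefore suffices to treat the $2^S$ vertices of $[0,H]^S$.

Condition on the history before round $t$, and fix $j,k,s,c$ and a vertex $V$. At least $n_t\rho/(2D)$ samples have $a^k=c$, except with probability $e^{-n_t\rho/(8D)}$. Given which samples these are, their values $r^j+\gamma V(s')$ are independent, lie in $[0,H]$, and have mean $\mathcal T^jV(s,\pi_t(s)[k,c])$. With Hoeffding's inequality, the failure probability is at most $3e^{-n_t\rho\xi^2/(DH^2)}$. A union bound over $N^2DS2^S$ choices gives $\delta/(4t^2)$. The sum over $t$ is below $\delta/2$.

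For the initial batch, put $d=KD^{M+1}$, so that $\dim\mathcal L_{\mathcal B}\le d$. Identify joint actions with $\mathbb Z_D^N$. The space $\mathcal L_{\mathcal B}$ is invariant under translations, so $\mathcal K_{\mathcal B}(a,a)$ is constant and equals its dimension. The reproducing property then gives $\mathbb E_{a'}\mathcal K_{\mathcal B}(a,a')^2\le d$ and $|\mathcal K_{\mathcal B}|\le d$.

Each summand of $Y_{\mathcal B}^jV(s,a)$ thus has mean $\Pi_{\mathcal B}\mathcal T^jV(s,a)$, variance at most $dH^2$, and absolute value at most $dH$. Bernstein's inequality bounds the failure probability by $2e^{-n_0\xi^2/(4dH^2)}$. There are at most $Z$ choices of $(j,s,a,V,\mathcal B)$, so the total is at most $\delta/2$. ∎

*Proof of Lemma 2.* We combine a barycentric spanner [21] with the elliptical potential argument [20]. Among the rows of $A$, choose a basis of the row space with maximum volume. By Cramer's rule, each row is a combination of these with coefficients in $[-1,1]$. Hence $A_{it}=\langle x_i,z_t\rangle$ for vectors in $\mathbb R^p$ with $\|x_i\|_2^2\le p$ and $\|z_t\|_2^2\le4pH^2$.

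Put

$$\theta=\frac{\eta^2}{4pH^2},\qquad \Sigma_t=\theta I+\sum_{i<t}x_ix_i^\top,\qquad u_t=\sum_{i<t}A_{it}^2.$$

Then $z_t^\top\Sigma_tz_t\le\eta^2+u_t$. Since $|\langle x_t,z_t\rangle|\ge\eta$, the Cauchy–Schwarz inequality gives

$$x_t^\top\Sigma_t^{-1}x_t\ge\frac{\eta^2}{\eta^2+u_t}.$$

The matrix determinant lemma and the bound $\operatorname{tr}\Sigma_{T+1}\le p(\theta+T)$ give

$$\sum_t\log(1+x_t^\top\Sigma_t^{-1}x_t)=\log\frac{\det\Sigma_{T+1}}{\theta^p}\le p\log(1+T/\theta)=\frac{\ell(T)}2.$$

Now use $\log(1+x)\ge x/2$ on $[0,1]$, followed by Jensen's inequality:

$$\ell(T)\ge\sum_t\frac{\eta^2}{\eta^2+u_t}\ge\frac T{1+U/(T\eta^2)}.$$

Let $(T,\beta')$ be $(R_0,0)$ or $(R_1,\beta)$, and suppose $U\le72\xi^2T^2+\beta'T$. The choice of $\xi$ gives $72\xi^2\ell(T)/\eta^2\le1/2$. The last display then yields $T\le T/2+\ell(T)(1+\beta'/\eta^2)$. This contradicts the definition of $R_0$ or $R_1$. ∎
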